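# The Price of a Stable Regularization: Nested Bisection Is Query-Optimal above a Sharp Condition-Number Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse training with an $\ell_1$ penalty needs a regularization weight at which the solution just meets a budget of $\kappa$ nonzeros. Bisection with an inner solver finds such a *stable regularization*, up to residual $\epsilon$, with $O(\log^2(1/\epsilon))$ gradients. We show that warm starts and joint updates cannot in general remove the second logarithm. Consider smooth strongly convex losses with condition number $K$, and let $K_\kappa=(\sqrt{\kappa+1}+1)/(\sqrt{\kappa+1}-1)$. If $\kappa\ge2$ and $K>K_\kappa$, every randomized first-order method needs $\Omega(\log^2(1/\epsilon))$ queries in the worst case as $\epsilon\to0$. We determine the coefficient up to absolute constants: it is $\min\{\kappa,\sqrt K\}$ when also $K\ge2$. If $\kappa=1$ or $K<K_\kappa$, then $O(\log(1/\epsilon))$ queries suffice.

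## 1 Introduction

Pruned networks are deployed under hard budgets, since a kernel or a memory limit fixes how many weights may be nonzero. The $\ell_1$ penalty is the standard convex way to produce zeros, but it is controlled by a weight $\lambda$ rather than a count. Meeting the budget therefore requires a search over $\lambda$.

The paper *Bonsai Networks* (henceforth BN) formulates this search as root finding for a continuous function $\Phi(\lambda)$, whose zeros it calls stable regularizations. BN observes that bisection with a linearly convergent inner solver uses $O(\log^2(1/\epsilon))$ gradients. To avoid solving every inner problem, it proposes ASTRA, which updates the parameters and $\lambda$ together. It states an $O(1/t)$ rate for the squared error under local stability, and linear convergence to a neighborhood of the root under local contractivity.

A single solve at fixed $\lambda$ costs only $O(\log(1/\epsilon))$. One might expect a well-designed joint scheme to tune $\lambda$ at the same price. Logarithms caused by nested loops have been removed elsewhere, for instance in minimax optimization (Kovalev & Gasnikov, 2022).

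We prove that here the second logarithm belongs to the problem, for every $\kappa\ge2$ and every condition number above a threshold close to $1+2/\sqrt\kappa$ for large $\kappa$. Our hard losses are smooth and strongly convex, and each has exactly one stable regularization. They reveal whether $\lambda$ is too large only very near the solution path, and distant parts of that path must be found separately.

### Contributions

- For $\kappa\ge2$, $K>K_\kappa$ and sufficiently small $\epsilon$, we determine the first-order query complexity of finding a stable regularization, up to absolute constants (Theorem 1).
- We show that neither restriction can be dropped: one logarithm suffices if $\kappa=1$ or $K<K_\kappa$ (Theorem 2).
- In the hard regime, we determine the best linear rate that can be guaranteed at all accuracies when BN's stability condition holds globally with a small constant (Theorem 3).

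## 2 Preliminaries: Stable Regularizations

Fix integers $n>\kappa\ge1$, a number $K>1$, and $\alpha\in\mathbb R^n_{>0}$. Let $\mathcal F$ be the class of $1$-strongly convex, $K$-smooth functions $f:\mathbb R^n\to\mathbb R$ with $\|\nabla f(0)\|_\infty\le1$. This is BN's Assumption 1 after rescaling. Following BN, define

$$F(w;\lambda)=f(w)+\lambda\|w\|_1,\qquad w(\lambda)=\arg\min_w F(w;\lambda),$$

$$\psi(w)=|\nabla f(w)-\alpha\odot w|_{[\kappa+1]},\qquad \Phi(\lambda)=\psi(w(\lambda))-\lambda .$$

The subscript selects the $(\kappa+1)$-th largest entry. We call $|\nabla_if(w)-\alpha_iw_i|$ the *score* of coordinate $i$.

At $w(\lambda)$, the optimality conditions show that an active coordinate has score $\lambda+\alpha_i|w_i|$, while an inactive one has score $|\nabla_if|\le\lambda$. Hence

$$\Phi(\lambda)\le0\iff\|w(\lambda)\|_0\le\kappa. \tag{1}$$

The map $w(\cdot)$ is $2\sqrt n$-Lipschitz, and $\psi$ is $L_\psi$-Lipschitz with $L_\psi=K+\max_i\alpha_i$ (BN, Lemmas 2 and 3). Since $w(1)=0$, we have $\Phi(0)\ge0\ge\Phi(1)$, so $\Phi$ has a zero in $[0,1]$.

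A weight $\lambda\ge0$ is *$\epsilon$-stable* if $|\Phi(\lambda)|\le\epsilon$. A loss has *margin* $\gamma\in(0,1]$ if $\Phi$ has a zero $\lambda_\star\in[0,1]$ such that

$$(\lambda-\lambda_\star)\Phi(\lambda)\le-\gamma(\lambda-\lambda_\star)^2\qquad\text{for all }\lambda\in[0,1].$$

This is BN's Assumption 2, imposed on the whole search interval.

A *query* returns $f(w)$ and $\nabla f(w)$ at a chosen point. Let $\mathcal T(\epsilon)$ be the least $T$ for which some randomized method, using at most $T$ queries, outputs an $\epsilon$-stable weight with probability at least $1/2$ for every $f\in\mathcal F$. Define $\mathcal T_\gamma(\epsilon)$ in the same way for losses with margin $\gamma$. Methods know all parameters of the class, and their computation is unrestricted.

The symbols $\lesssim,\gtrsim,\asymp$ and the letter $C$ involve only absolute constants. The notation $O(\cdot)$ and the phrase "sufficiently small" may depend on $(n,\kappa,K,\alpha)$. Unmarked norms are Euclidean.

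## 3 Method

### 3.1 Query Complexity

Set

$$K_\kappa=\frac{\sqrt{\kappa+1}+1}{\sqrt{\kappa+1}-1},\qquad R=\min\left\{\kappa,\ \Big(\log\frac{\sqrt K+1}{\sqrt K-1}\Big)^{-1}\right\}.$$

The second entry of the minimum lies between $(\sqrt K-1)/2$ and $\sqrt K/2$. Thus $R\asymp\min\{\kappa,\sqrt K\}$ for $K\ge2$.

**Theorem 1** (Two logarithms). *Let $\kappa\ge2$ and $K>K_\kappa$. For all sufficiently small $\epsilon$,*

$$\mathcal T(\epsilon)\asymp R\log^2(1/\epsilon).$$

*A deterministic nested bisection attains the upper bound. The lower bound already holds for $\mathcal T_{2\epsilon}(\epsilon)$.*

In this regime, the best worst-case residual after a large number $T$ of gradients is $\exp(-\Theta(\sqrt{T/R}))$. No schedule for ASTRA, and no other first-order method, converges linearly uniformly over $\mathcal F$. This happens already with three variables, $\kappa=2$ and $K>2+\sqrt3$.

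**Theorem 2** (One logarithm). *If $\kappa=1$ or $K<K_\kappa$, then $\mathcal T(\epsilon)=O(\log(1/\epsilon))$ for $\epsilon\le1/2$.*

A fixed margin also restores a linear rate. The next result gives its cost.

**Theorem 3** (Best linear rate under stability). *Let $\kappa\ge2$ and $K>K_\kappa$. For all sufficiently small $\gamma$,*

$$\sup_{0<\epsilon\le1/2}\frac{\mathcal T_\gamma(\epsilon)}{\log(1/\epsilon)}\asymp R\log(1/\gamma).$$

The lower bounds are proved in Appendices A.1–A.4 and the upper bounds in Appendices A.5–A.6.

### 3.2 Hidden Paths

The first ingredient is a family of convex problems, indexed by a time $\tau$, whose minimizers are expensive to find at many separated times.

**Definition** (Hidden path). Fix constants $B$ and $1<\mu_1\le L_1<K$. A *hidden path of width $\eta$ and cost $q$* is a random pair $(h,\chi)$ of functions of $(\tau,y)\in\mathbb R\times\mathbb R^{\kappa-1}$, with Lipschitz gradients, satisfying the following conditions.

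- **(H1)** Each $h(\tau,\cdot)$ is $\mu_1$-strongly convex and $L_1$-smooth. Its minimizer $y^*(\tau)$ satisfies $\chi(\tau,y^*(\tau))=1$.
- **(H2)** We have $\|\nabla_yh(\tau,0)\|\le B$ and $|\partial_\tau h|\le B$, and $\partial_\tau h$ is $B$-Lipschitz.
- **(H3)** We have $0\le\chi\le1$, $\|\nabla\chi\|\le B/\eta$ and $\|\nabla^2\chi\|\le B/\eta^2$.
- **(H4)** Let a deterministic method make at most $T$ queries, each returning the values and gradients of $h$ and $\chi$. Call a query with $\chi>0$ a *hit*. The times of all hits can be covered by $Z$ intervals of length $2T$, where $\mathbb EZ\le T/q$.

Condition (H4) counts intervals because a method that has found the path may be able to follow it cheaply for a short time.

**Lemma 1** (Existence of hidden paths). *Let $\kappa\ge2$ and $K>1$. There are $B,\mu_1,L_1$, depending only on $\kappa$ and $K$, such that for all sufficiently small $\eta$ there is a hidden path of width $\eta$ and cost $q\gtrsim R\log(1/\eta)$.*

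### 3.3 Hard Losses

Let $\kappa\ge2$ and $K>K_\kappa$. Write $x=(w_1,\dots,w_\kappa)$ and $z=w_{\kappa+1}$. Put $t=\kappa^{-1/2}\sum_ix_i$, and let $y\in\mathbb R^{\kappa-1}$ be the coordinates, in an orthonormal basis, of the projection of $x$ onto $\mathbf 1^\perp$. We start from the quadratic

$$Q(t,z)=\frac a2\Big(t^2+\frac{2tz}{\sqrt\kappa}+\Big(1+\frac2\kappa\Big)z^2\Big)-\frac12(\sqrt\kappa\,t+z).$$

Its Hessian has eigenvalues $a(1+1/\kappa)(1\pm1/\sqrt{\kappa+1})$, whose ratio is $K_\kappa$. We can therefore fix $a$ so that both lie in $(1,K)$. With $\ell=\frac12-at/\sqrt\kappa$,

$$-\partial_tQ(t,0)=\sqrt\kappa\,\ell,\qquad-\partial_zQ(t,0)=\ell. \tag{2}$$

Because of (2), the coordinate $z$ stays exactly on the verge of entering the support along a whole stretch of the solution path. A tiny perturbation can then decide whether it enters.

Choose

$$N=\lfloor\epsilon^{-1/8}\rfloor,\quad\eta=\epsilon^{1/8},\quad r=\epsilon^{3/4},\quad\omega=r\eta,\quad H=8\max\Big\{1,\frac{K^2+K}{\min_i\alpha_i}\Big\}.$$

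Fix a smooth nonincreasing function $S$ that equals $1$ on $(-\infty,0]$, equals $-1$ on $[1,\infty)$, and has $S'\le-1$ wherever $|S|\le1/2$. Take $(h,\chi)$ from Lemma 1 and an integer $J\in\{N,\dots,2N-1\}$. With $\tau=8N^2\ell$, define

$$f(w)=Q(t,z)+r^2h(\tau,y/r)-H\epsilon\,\omega\sin(z/\omega)\,S(\tau/N-J)\,\chi(\tau,y/r)+\frac12\sum_{i>\kappa+1}w_i^2. \tag{3}$$

The second term makes the solution path follow the hidden path. The third encodes $J$, and it is visible only at hits.

**Lemma 2** (Location of the root). *For all sufficiently small $\epsilon$, every loss (3) belongs to $\mathcal F$. It has a stable regularization $\lambda_\star$ with $|8N\lambda_\star-J|\le2$, and for all $\lambda\ge0$,*

$$\operatorname{sgn}(\lambda_\star-\lambda)\,\Phi(\lambda)\ge2\epsilon\min\{1,N|\lambda-\lambda_\star|\}. \tag{4}$$

*In particular, the loss has margin $2\epsilon$.*

By (1), the solution is $\kappa$-sparse exactly when $\lambda\ge\lambda_\star$. The difficulty therefore does not come from choosing among several roots. Finding $J$ takes about $\log N$ separated hits, and each costs about $R\log(1/\eta)$ queries.

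### 3.4 Matching Algorithms

To match the coefficient $R$ for every $n$, the inner solver may stop as soon as it sees more than $\kappa$ active coordinates.

**Lemma 3** (Inner solver). *Let $\lambda\in[0,1]$ and $0<\delta'<\delta$, and suppose a point within $\delta$ of $w(\lambda)$ is given. With at most $CR\log(\delta/\delta')+O(1)$ queries, a deterministic method either finds a point within $\delta'$ of $w(\lambda)$ or certifies that $\Phi(\lambda)>0$.*

Below the threshold, BN's stability assumption holds automatically.

**Lemma 4** (Automatic stability). *If $K<K_\kappa$, there is $\gamma>0$, depending only on $(n,\kappa,K,\alpha)$, such that every $f\in\mathcal F$ has margin $\gamma$.*

## 4 Related Work

**Connections to Oracle Lower Bounds.** Lower bounds for smooth strongly convex minimization contain a single factor $\log(1/\epsilon)$ (Nemirovski & Yudin, 1983; Drori & Taylor, 2022). The same is true of the bound of Ji & Liang (2023) for strongly convex bilevel problems. We know of no earlier lower bound for stable regularizations.

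The closest precedent for our argument is the $\Omega(\log^2N)$ bound of Etessami et al. (2020) for Tarski fixed points on an $N\times N$ grid. Their "herringbone" functions reveal the direction of the fixed point only on a hidden path, and we borrow that idea. The new work is to realize it through the exact values and gradients of one strongly convex loss, for every $K>K_\kappa$ and with the optimal cost per hit.

Our inner construction uses the nested boxes of Nemirovski & Yudin (1983), analyzed for randomized methods by Braun et al. (2017). It also uses local smoothing in the manner of Guzmán & Nemirovski (2015).

**Tuning and Following Regularization Paths.** Level-set methods also combine scalar root finding with inexact inner solves (Aravkin et al., 2019). Warm starts give linear convergence along a homotopy to a prescribed $\lambda$ under restricted eigenvalue conditions (Xiao & Zhang, 2013). In our problem the final weight is unknown.

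Other hardness results concern the number of Lasso path segments (Mairal & Yu, 2012), tuning by validation error (Sharma, 2026), and the sparsity needed to compete with the best sparse solution (Lin et al., 2026). Conditions for monotone paths go back to Efron et al. (2004), and Lemma 4 is in the spirit of the spectral support bounds of Zhang & Huang (2008).

## 5 Conclusion and Discussion

For $\kappa\ge2$ and $K>K_\kappa$, the order $\log^2(1/\epsilon)$ of BN's bisection baseline cannot be improved under smoothness and strong convexity alone. A uniform linear rate needs an additional assumption, such as a margin. The number of queries per digit then grows logarithmically as the margin shrinks.

**Limitations and future work.** We do not settle the boundary case $K=K_\kappa$ for $\kappa\ge2$. Theorem 1 applies once $\epsilon$ is small in terms of $(n,\kappa,K,\alpha)$, and its hard losses depend on $\epsilon$. They are not quadratic, which is unavoidable in fixed dimension because $n+1$ queries determine a quadratic. The lower bound in Theorem 3 is obtained at $\epsilon=\gamma/2$, so it does not determine the asymptotic rate at fixed $\gamma$. Our upper bounds require exact queries.

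## A Proofs

**Notes.** Fix a smooth function $\zeta:\mathbb R\to[0,1]$, supported in $[-3/4,3/4]$, whose integer translates sum to $1$. In particular, $\zeta(0)=1$. Put

$$d=\big\lfloor\min\{(\kappa-1)/2,\ \sqrt K/600\}\big\rfloor.$$

If $d<64$, then $R\lesssim1$. If $d\ge64$, then $d\gtrsim R$. We prove Lemma 1 separately in these two cases.

### A.1 Proof of Lemma 1 for $d<64$

Fix a smooth function $\varphi$ with $\varphi(u)=u$ for $|u|\le1/2$ and $\varphi(u)=0$ for $|u|\ge1$. Let $C_0=\max|\varphi''|\ge2$, and set

$$s=\frac{K-1}{4C_0(K+1)}\le\frac18,\qquad m=\Big\lfloor\frac{\log\eta}{\log s}\Big\rfloor.$$

Draw independent uniform signs $\sigma_{j,k}$, indexed by a *column* $j\in\mathbb Z$ and a *level* $0\le k<m$. Define

$$\xi_k(\tau)=\sum_j\zeta(\tau-j)\sigma_{j,k},\qquad c_0=0,\qquad c_{k+1}(\tau)=c_k(\tau)+2s^{k+1}\xi_k(\tau),$$

$$h=\frac{K+1}2\Big[\frac12\|y\|^2-\sum_{k<m}2s^{2k+1}\xi_k\,\varphi\Big(\frac{y_1-c_k}{s^k}\Big)\Big],\qquad\chi=\zeta\Big(\frac{y_1-c_m}{s^m}\Big).$$

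**Conditions (H1)–(H3).** Let $I_k=(c_k-s^k,c_k+s^k)$. Since $3s\le1/2$, the interval $I_{k+1}$ lies in the middle half of $I_k$. Hence, at any point, $\varphi''$ is nonzero in at most one summand. The spectrum of $\nabla_y^2h$ therefore lies in $[(K+3)/4,(3K+1)/4]\subset(1,K)$.

On $I_m$ we have $\partial_{y_1}h=\frac{K+1}2(y_1-c_m)$. Thus $y^*=(c_m,0,\dots,0)$, which gives (H1).

The first two derivatives of $\xi_k$ and $c_k$ are bounded uniformly in $k$. Differentiating the $k$-th summand once or twice produces terms of size $O(s^k)$, except for a term containing $\varphi''$. That term is bounded and is present for at most one $k$. This gives (H2). Condition (H3) follows from $s^m\ge\eta$.

**Condition (H4).** A query with $\tau\in[j,j+1)$ involves only columns $j$ and $j+1$. Its *depth* is the largest $k\in\{1,\dots,m\}$ with $y_1\in I_{k-1}(\tau)$, or $0$ if there is none. Expose the signs in these two columns level by level. For a query of depth $k$, the levels below $k$ determine both the depth and the answer, so we stop there. Every hit has depth $m$.

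Link two queries if they involve a common column, and call the connected components *clusters*. The depth of a cluster is the largest depth of its queries.

Consider a new query. Let $k_0$ be the largest depth of a cluster that it joins, or $0$ if it joins none. In its two columns, all signs at levels $k\ge k_0$ are still unexposed.

One of the two columns has weight at least $1/2$ in $\xi_k(\tau)$. Flipping its sign at level $k$ moves $c_{k+1}(\tau)$ by at least $2s^{k+1}$, the length of $I_{k+1}$. So for $k\ge k_0$, conditionally on the past and on the lower levels, $y_1\in I_{k+1}$ has probability at most $1/2$. The new depth is therefore at least $k_0+1+i$ with probability at most $2^{-i}$.

Each query thus increases the sum of the cluster depths by at most $2$ in expectation. The expected number of clusters containing a hit is at most $2T/m$. Each cluster occupies at most $T$ consecutive unit intervals of time, so (H4) holds with $q=m/2$.

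Finally, $\log\frac{K+1}{K-1}\le\log\frac{\sqrt K+1}{\sqrt K-1}\le1/R$ and $R\lesssim1$. Hence $\log(1/s)\lesssim1/R$ and $q\gtrsim R\log(1/\eta)$. $\square$

### A.2 Proof of Lemma 1 for $d\ge64$

We first build a hard function on $\mathbb R^d$ that does not depend on time. Set

$$s=1/50,\quad\nu=s/d,\quad\Lambda=1600d,\quad d_1=\lfloor d/64\rfloor,\quad m=\lfloor\log\eta/\log s\rfloor.$$

For each level $0\le k<m$ and coordinate $i\le d$, independently draw a uniform *type*

$$(\sigma_{k,i},b_{k,i})\in\{\pm1\}\times\Big\{\frac14+\frac j{4d}:1\le j\le d\Big\}.$$

Let $c_0=0$ and $c_{k+1}=c_k+s^k\sigma_k$, so that $\|c_l-c_k\|_\infty\le2s^k$ for $l\ge k$. Define

$$V_{k,i}(u)=s^{-k}|u_i-c_{k+1,i}|-b_{k,i},\qquad G_{k,i}(u)=\frac\nu2\|u-c_k\|^2+s^{2k}V_{k,i}(u).$$

We call $G_{k,i}$ a *piece*. For $k<m$, put $V_k=\max_iV_{k,i}$ and $G_k=\max_iG_{k,i}$. Level $m$ has the single piece $G_m(u)=\frac\nu2\|u-c_m\|^2$. With $G=\max_{k\le m}G_k$, define

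$$g(v)=\min_u\Big\{G(u)+\frac\Lambda2\|u-v\|^2\Big\},\qquad\pi(v)=\prod_i\zeta\Big(\frac{v_i-c_{m,i}}{s^m}\Big).$$

As the Moreau envelope of a $\nu$-strongly convex function, $g$ is $\Lambda$-smooth and $\nu/2$-strongly convex.

**Comparing levels.** Let $k<l\le m$ and $D=s^{-k}\|u-c_{k+1}\|_\infty$. Then $D-\frac12\le V_k(u)\le D-\frac14$, and $\|u-c_j\|_\infty\le s^k(D+1)$ for every $j\ge k$.

The quadratic parts of $G_k$ and $G_l$ differ by at most $2\nu d\,s^{2k}(D+1)$. If $l<m$, we also have $s^{2l}|V_l(u)|\le s^{2k+1}(D+1)$. Hence

$$\big|s^{-2k}(G_k(u)-G_l(u))-V_k(u)\big|\le3s\,(V_k(u)+3/2). \tag{5}$$

We obtain three facts. The first two follow from (5), and the third holds because its hypothesis gives $D\le3s$.

- **(a)** If $V_k(u)\ge1/8$, then $G_k(u)>G_l(u)$ for all $l>k$.
- **(b)** If $V_k(u)\le-1/8$, then $G_k(u)<G_l(u)$ for all $l>k$.
- **(c)** If $\|u-c_l\|_\infty\le s^{k+1}$ for some $l>k$, then $V_k(u)\le-1/8$.

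By (b) and (c), $G(c_m)=0$. Since $G\ge G_m\ge0$, the point $c_m$ minimizes both $G$ and $g$.

**Lemma A.1** (Cost of one minimizer). *Let $m$ be sufficiently large in terms of $d$. Suppose a deterministic method makes a possibly random number $T_g$ of first-order queries to $(g,\pi)$. It queries a point with $\pi>0$ with probability at most $32\,\mathbb E[T_g]/(md_1)$.*

*Proof.* Say that $v$ *passes* level $k$ if $V_k(v)\le1/4$. In that case $\sigma_{k,i}=\operatorname{sgn}(v_i-c_{k,i})$ for every $i$. By (c), a point with $\pi>0$ passes all levels.

*Step 1: what a query reveals.* Let $2\le k<m$, and suppose $v$ does not pass level $k$. Then $\pi$ and its gradient vanish at $v$. We claim that $g(v)$ and $\nabla g(v)$ can be computed from the levels below $k$ and the types of those $i$ with

$$V_{k,i}(v)\ge V_k(v)-\frac1{8d}. \tag{6}$$

Let $p$ attain the minimum defining $g(v)$, so that $\nabla g(v)=\Lambda(v-p)\in\partial G(p)$. Call a piece or level *active* if it attains $G(p)$. Deleting inactive pieces changes neither $p$ nor $g(v)$, because a local minimizer of a convex function is global. The claim is therefore clear if no level $l\ge k$ is active.

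If a level $l\ge1$ is active, (a) gives $V_{l-1}(p)<1/8$, and so $\|p-c_l\|_\infty\le s^{l-1}$. Its pieces then have subgradients of norm at most $\nu\sqrt d\,s^{l-1}+s^l\le2s^l$ at $p$. Moreover, (b) and (c) show that no level below $l-1$ is active.

Consequently, if some level $l\ge k$ is active, all active levels are at least $k-1\ge1$, and

$$\|v-p\|\le2s^{k-1}/\Lambda=s^k/(16d).$$

Each $V_{k,i}$ thus changes by at most $1/(16d)$ between $v$ and $p$. In particular $V_k(p)>1/8$, so by (a) no level above $k$ is active. Every active piece of level $k$ satisfies (6). This proves the claim.

*Step 2: passing one level.* Fix the levels below $k$. Consider a deterministic method that makes at most $d_1$ queries and stops at the first one that passes level $k$. We show that it passes with probability at most $7/8$.

We simulate its queries with *probes*, each asking whether a given coordinate has a given type. At a query $v$, each of the $2d^2$ coordinate–type pairs would give a known value of $V_{k,i}(v)$. Scan the pairs in decreasing order of this value until a true pair is reached. Then continue through all pairs within $1/(8d)$ of it. Probe a pair only if its answer is not implied by earlier probes. The scan determines whether $v$ passes and, by Step 1, the answer when it does not.

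Every probe succeeds with conditional probability at least $1/(2d)$. The first part of the scan therefore uses at most $2d$ probes in expectation. The second part uses at most $2d$ probes, because the offsets $b$ are spaced $1/(4d)$ apart. The expected total is at most $4dd_1\le d^2/16$. By averaging and Markov's inequality, some fixed coordinate $i$ receives more than $d/2$ probes with probability at most $1/8$.

Fix the types of the other coordinates. Run the simulation with every probe of $i$ answered "no", halting before the number of such probes exceeds $d/2$. This run names at most $d/2$ types for $i$. It also produces at most one passing query, which specifies a sign for $i$. If the true type is not named, the true simulation follows this run.

Passing with at most $d/2$ probes of $i$ therefore confines its type to at most $d/2+d$ of the $2d$ possibilities. The probability of passing is at most $3/4+1/8=7/8$.

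*Step 3: passing all levels.* The first query opens phase $2$. For $2\le k<m$, phase $k$ ends at its first query that passes level $k$, and that same query opens phase $k+1$. Let $P_k$ be the probability that phase $k$ opens. Let $X_k$ be the expected number of queries in phase $k$ that do not pass level $k$. Then $P_2\le\mathbb ET_g$ and $\sum_kX_k\le\mathbb ET_g$.

By Step 1, the levels below $k$ determine whether phase $k$ opens, as well as the history up to its opening query. Step 2 therefore applies conditionally. Together with Markov's inequality, it gives

$$P_{k+1}\le\tfrac78P_k+X_k/d_1.$$

Unroll this recurrence and sum over $\lceil m/2\rceil\le k\le m$. Since $P_m\le P_k$,

$$\frac m2P_m\le\Big(8(7/8)^{m/2-2}+\frac8{d_1}\Big)\mathbb ET_g\le\frac{16}{d_1}\mathbb ET_g$$

for large $m$. A query with $\pi>0$ ensures that phase $m$ opens, which proves the lemma. $\square$

**Assembling the path.** Split $y$ into two blocks $y^0,y^1\in\mathbb R^d$ and a possibly empty remainder $y'$. Take independent copies $(g_j,\pi_j)$ of $(g,\pi)$ for $j\in\mathbb Z$.

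Let $\theta(\tau)=\zeta(\tau-\frac12)+\zeta(\tau+\frac12)$. This function equals $1$ on $[-3/4,3/4]$ and is supported in $[-5/4,5/4]$. Its translates by even integers sum to $1$. Define

$$h=\frac4\nu\sum_j\theta(\tau-j)g_j(y^{j\bmod2})+\|y'\|^2,\qquad\chi=\sum_j\zeta(\tau-j)\pi_j(y^{j\bmod2}).$$

Thus one block holds a fixed hard function while the other changes.

Each $h(\tau,\cdot)$ is $2$-strongly convex and $4\Lambda/\nu$-smooth, with $4\Lambda/\nu=320000d^2\le8K/9$. Whenever $\zeta(\tau-j)>0$, block $j\bmod2$ contains only $g_j$, so $\pi_j=1$ at the minimizer. This gives (H1). Condition (H3) follows from $s^m\ge\eta$.

For (H2), apply (a) and (5) with $k=0$. They give $0\le G-G_0\le1$, so $G$ is within $3$ of the fixed function $\frac\nu2\|u\|^2+\|u\|_\infty$. Hence $|g_j-g_{j'}|\le6$. These differences have $2\Lambda$-Lipschitz gradients, so their gradients are also bounded independently of $m$.

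Within each parity class, the coefficients $\theta'(\tau-j)$ sum to zero. Thus $\partial_\tau h$ is locally a combination of boundedly many such differences, and it is bounded and Lipschitz. Also $\|\nabla g_j(0)\|\le2\Lambda\sqrt d$. This proves (H2).

A query to $(h,\chi)$ can be simulated by querying at most three pairs $(g_j,\pi_j)$. A hit requires $\pi_j>0$ for some $j$ with $|\tau-j|\le3/4$. Apply Lemma A.1 to each pair, conditionally on all the others, and sum over $j$. This gives $\mathbb EZ\le96T/(md_1)$. So (H4) holds with $q=md_1/96\gtrsim R\log(1/\eta)$. $\square$

### A.3 Proof of Lemma 2

**Membership in $\mathcal F$.** The gradient of (3) is Lipschitz, so it suffices to bound the Hessian almost everywhere.

The $y$-block of the Hessian of the second term has spectrum in $[\mu_1,L_1]$. By (H2), its other entries are $O(rN^2+r^2N^4)=O(\epsilon^{1/2})$.

The third term is $H\epsilon\omega$ times a product of bounded functions. Their first and second derivatives in $w$ are $O(\omega^{-1})$ and $O(\omega^{-2})$, by (H3) and $N^2\le1/r$. Its Hessian is therefore $O(\epsilon/\omega)=O(\epsilon^{1/8})$.

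On the first $\kappa+1$ coordinates, the unperturbed blocks have spectra in a fixed compact subset of $(1,K)$. Hence $f$ is $1$-strongly convex and $K$-smooth for small $\epsilon$. Also $\|\nabla f(0)\|_\infty=\frac12+O(r)\le1$.

**The restricted problem.** Coordinates beyond $\kappa+1$ vanish at $w(\lambda)$ and have score zero, so we discard them. Then $\psi$ is the smallest score.

Let $\hat w=(x,0)$ minimize $F(\cdot;\lambda)$ subject to $z=0$, and evaluate all quantities at $\hat w$. Put $p=-\nabla_xf(\hat w)$, so that $p_i\in\lambda\,\partial|x_i|$. Let $\bar p$ and $\bar x$ denote coordinate averages. By (2) and (3),

$$\bar p=\ell+e,\qquad\|p-\bar p\mathbf 1\|=r\|\nabla_yh(\tau,y/r)\|,\qquad-\partial_zf(\hat w)=\ell+H\epsilon S\chi, \tag{7}$$

where

$$e=\frac{8aN^2r^2}\kappa\,\partial_\tau h(\tau,y/r)=O(\epsilon^{5/4}).$$

Define $\Gamma=|\partial_zf(\hat w)|-\lambda$. If $\Gamma\le0$, then $w(\lambda)=\hat w$ and $\Phi(\lambda)\le\Gamma$.

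**The root.** Write $e(\tau)$ for the value of $e$ at $y=ry^*(\tau)$. By (H1) and (H2), $y^*$ is $B$-Lipschitz. So $e(\tau)$ has Lipschitz constant $O(\epsilon^{5/4})$, which is negligible compared with both $\epsilon/N$ and $N^{-2}$. Define

$$\Gamma_0(\tau)=H\epsilon S(\tau/N-J)-e(\tau),\qquad\lambda_0(\tau)=\frac\tau{8N^2}+e(\tau).$$

On the interval where $|S|\le1/2$, the function $\Gamma_0$ decreases at rate at least $H\epsilon/(2N)$. At the endpoints of that interval and outside it, $\Gamma_0$ has the sign of $S$ and magnitude at least $H\epsilon/4$. Thus it has a unique zero $\tau_\star\in(JN,(J+1)N)$.

Set $\lambda_\star=\lambda_0(\tau_\star)$. Then $|8N\lambda_\star-J|\le2$ and $0<\lambda_\star<1/3$. Since $\lambda_0$ is strictly increasing and $N^{-2}$-Lipschitz,

$$\operatorname{sgn}(\lambda_\star-\lambda_0(\tau))\,\Gamma_0(\tau)\ge\frac{H\epsilon}4\min\{1,N|\lambda_0(\tau)-\lambda_\star|\}. \tag{8}$$

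**Case 1: $\ell>3/8$.** Here $S=-1$ and $\lambda\ge\bar p>1/3>\lambda_\star$. By (7),

$$\Gamma=-H\epsilon\chi-(\lambda-\bar p)-e.$$

If $\chi\ge1/2$, this is at most $-H\epsilon/4$. Otherwise, (H1) and (H3) give $\|y/r-y^*(\tau)\|\ge\eta/(2B)$. Strong convexity and (7) then yield

$$\frac\omega{2B}\le\|p-\bar p\mathbf 1\|\le\|\lambda\mathbf 1-p\|_1=\kappa(\lambda-\bar p).$$

Since $\omega/\epsilon\to\infty$, again $\Gamma\le-H\epsilon/4$. Hence $\Phi(\lambda)\le-2\epsilon$, which proves (4) in this case.

**Case 2: $\ell\le3/8$.** Now $\bar x\ge1/(8a)$. We always have $p_i\le\lambda$, with equality when $x_i>0$. Therefore

$$\langle\nabla_yf(\hat w),y\rangle=\sum_i(\lambda-p_i)(x_i-\bar x)\le0.$$

Strong convexity and (H2) give $\|y\|\le rB$. Thus every $x_i\ge1/(9a)$, and $p=\lambda\mathbf 1$. By (7), $y=ry^*(\tau)$, $\chi=1$ and $\lambda=\lambda_0(\tau)$.

Moreover, $-\partial_zf(\hat w)=\lambda+\Gamma_0(\tau)$. This is positive, since either $S=1$ or $\ell\ge1/8$. Hence $\Gamma=\Gamma_0(\tau)$. If $\Gamma\le0$, then (4) follows from (8) and $\Phi(\lambda)\le\Gamma$.

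Suppose $\Gamma>0$, and write $w(\lambda)=(x',z')$. At $\hat w$, the function $F$ has a subgradient of norm $\Gamma=O(\epsilon)$. Thus $\|w(\lambda)-\hat w\|=O(\epsilon)$, and every $x'_i\ge1/(10a)$.

Since $x'$ minimizes $F((\cdot,z');\lambda)$, strong convexity and smoothness give $\|x'-x\|\le K|z'|$. Since $|\partial_zf(w(\lambda))|\le\lambda$, it follows that $\Gamma\le K(K+1)|z'|$. All $\kappa+1$ coordinates are therefore active, and

$$\Phi(\lambda)\ge\frac{\min_i\alpha_i}{K^2+K}\,\Gamma.$$

Now (4) follows from (8) and the choice of $H$. Finally, $\Phi(\lambda_\star)=0$ by continuity. $\square$

### A.4 Proof of the Lower Bounds in Theorems 1 and 3

Draw $J$ uniformly from $\{N,\dots,2N-1\}$, independently of $(h,\chi)$. Fixing the random choices of a successful method gives a deterministic method that makes at most $T$ queries and succeeds on the loss (3) with probability at least $1/2$. We may assume $2T\le N$, since otherwise the desired bound holds for small $\epsilon$.

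By Lemma 2, an $\epsilon$-stable output satisfies $|8N\lambda-J|\le6$. Any given output is therefore correct for at most $13$ values of $J$.

Divide time into *cells* $[iN,(i+1)N)$, $i\in\mathbb Z$. For fixed $J$, a query to $f$ is simulated by one query to $(h,\chi)$. An interval of length $2T$ meets at most two cells. By (H4), the expected number of cells containing a hit is at most $2T/q$.

Next fix $(h,\chi)$ instead. At a query that is not a hit, both $\chi$ and $\nabla\chi$ vanish, so the answer does not depend on $J$. At a hit in cell $i$, the answer depends on $J$ only through whether $J<i$, $J=i$ or $J>i$. The method is thus a ternary decision tree that branches only at its first hit in each cell. At most $3^D$ leaves have depth at most $D$.

With $D=\lfloor\frac12\log_3N\rfloor$, these observations and Markov's inequality give

$$\frac12\le\frac{13\cdot3^D}N+\frac{2T}{qD}.$$

For small $\epsilon$ the first term is at most $1/4$. Hence $T\ge qD/8\gtrsim R\log^2(1/\epsilon)$.

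All losses used have margin $2\epsilon$, so this bounds $\mathcal T_{2\epsilon}(\epsilon)$ as well as $\mathcal T(\epsilon)$. Taking $\epsilon=\gamma/2$ gives the lower bound in Theorem 3. $\square$

### A.5 Proof of Lemma 3 and the Upper Bounds

**Proof of Lemma 3.** Write $w^*=w(\lambda)$, $F=F(\cdot;\lambda)$ and $F^*=F(w^*)$. We use three standard results.

1. The proximal gradient map $\mathcal P$ with step $2/(K+1)$ is a contraction with factor $(K-1)/(K+1)$ and fixed point $w^*$.
2. One proximal gradient step of size $1/K$, from distance at most $\delta$, gives a point $u_0$ within $\delta$ of $w^*$ with $F(u_0)-F^*\le K\delta^2/2$. The accelerated method then satisfies $F(u_k)-F^*\le(1-K^{-1/2})^k\big(F(u_0)-F^*+\frac12\|u_0-w^*\|^2\big)$ (Beck, 2017, Chapter 10).
3. On a convex body of dimension at most $\kappa$, the center-of-gravity method with $k$ queries has error at most $(1-1/\mathrm e)^{k/\kappa}$ times the range of the convex objective (Bubeck, 2015, Theorem 2.1).

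Using the first result for $K\le4$ and the second for $K>4$ gives the coefficient $C/\log\frac{\sqrt K+1}{\sqrt K-1}$. It remains to obtain the coefficient $C\kappa$.

Let $M=4nK$. We work in rounds, each reducing the error bound from $\delta$ to $\delta/M$. Given $\|w-w^*\|\le\delta$, let $I=\{i:|w_i|>\delta\}$. This set lies in the support of $w^*$, so $|I|>\kappa$ certifies $\Phi(\lambda)>0$. Otherwise, consider the box

$$X=\{u:\ u_i=0\text{ for }i\notin I,\ \ |u_i-w_i|\le\delta\text{ for }i\in I\}.$$

Points of $X$ have the signs of $w^*$ on $I$. The optimality conditions and smoothness therefore give

$$0\le F(u)-F^*\le\frac K2\|u-w^*\|^2\le2Kn\delta^2\qquad(u\in X). \tag{9}$$

With $C\kappa\log M$ queries, the center-of-gravity method finds $u\in X$ with $F(u)\le\min_XF+\frac12\delta^2M^{-6}$.

Accept $u$ if $K\|u-\mathcal Pu\|\le\delta/M$. By contraction, this guarantees $\|u-w^*\|\le\delta/M$. If the test fails, reach that accuracy with $O(1)$ applications of $\mathcal P$ to $w$.

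Suppose no coordinate satisfies $\delta M^{-4}<|w_i^*|\le2\delta$. The restriction of $w^*$ to $I$ lies in $X$, so (9) gives $\min_XF-F^*\le\frac12\delta^2M^{-6}$. Then $\|u-w^*\|\le\sqrt2\,\delta M^{-3}$. The test succeeds because $\|u-\mathcal Pu\|\le2\|u-w^*\|$.

Each coordinate lies in the excluded range in at most five rounds. Failed tests therefore add only $O(1)$ queries in total, and the overall cost is $C\kappa\log(\delta/\delta')+O(1)$. $\square$

**Upper bound in Theorem 1.** Bisect $[0,1]$, keeping $\Phi\ge0$ at the left endpoint and $\Phi\le0$ at the right. At each midpoint, apply Lemma 3 from the origin with $\delta=2\sqrt n$ and $\delta'=\epsilon/(2L_\psi)$. We obtain either a certificate that $\Phi>0$ or an estimate of $\Phi$ within $\epsilon/2$.

If the estimate has magnitude at most $\epsilon/2$, return the midpoint. In every other case the sign is known. Since $\Phi$ is Lipschitz, after $\log_2(1/\epsilon)+O(1)$ steps every point of the bracket is $\epsilon$-stable. The total is $CR\log^2(1/\epsilon)+O(\log(1/\epsilon))$. $\square$

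**Upper bound in Theorem 3.** Maintain a bracket of length $\Delta$ containing $\lambda_\star$, with midpoint $\lambda$, together with a point within $\Delta$ of $w(\lambda)$. Apply Lemma 3 with $\delta=\Delta$ and $\delta'=\gamma\Delta/(4L_\psi)$.

A certificate or a nonnegative estimate gives $\Phi(\lambda)\ge-\gamma\Delta/4$, and hence $\lambda_\star\ge\lambda-\Delta/4$. A negative estimate gives $\lambda_\star\le\lambda+\Delta/4$. Either way, the bracket shrinks by a factor $3/4$.

Since $w(\cdot)$ is Lipschitz, $O(1)$ proximal gradient steps initialize the maintained point or update it for the new bracket. Thus, for every $K$ and $\kappa$,

$$\mathcal T_\gamma(\epsilon)\le\big(CR\log(1/\gamma)+O(1)\big)\big(C\log(1/\epsilon)+O(1)\big). \tag{10}$$

For small $\gamma$, this is the required bound whenever $\epsilon$ is below some $\epsilon_0$ independent of $\gamma$. For $\epsilon_0\le\epsilon\le1/2$, use $\mathcal T_\gamma(\epsilon)\le\mathcal T(\epsilon_0)=O(1)$. $\square$

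### A.6 Proof of Lemma 4 and Theorem 2

**Proof of Lemma 4.** The condition $K<K_\kappa$ is equivalent to $\rho<1$, where $\rho=\sqrt\kappa\,(K-1)/(2\sqrt K)$. For $0\le\lambda_1<\lambda_2$, put

$$\Delta=\lambda_2-\lambda_1,\qquad u=w(\lambda_1)-w(\lambda_2),\qquad v=\nabla f(w(\lambda_1))-\nabla f(w(\lambda_2)).$$

We first show that $u_iv_i>0$ implies $|v_i|\le\Delta$ and $|u_i|\le|w_i(\lambda_1)|$. Write $v_i=\lambda_2z_2-\lambda_1z_1$ with $z_j\in\partial|w_i(\lambda_j)|$. If $u_i,v_i>0$, then $z_1\ge z_2$, so $0<v_i\le\Delta z_2\le\Delta$. This also forces $w_i(\lambda_2)\ge0$, and hence $u_i\le w_i(\lambda_1)$. The negative case is symmetric.

Smoothness and strong convexity give (Nesterov, 2004, Theorem 2.1.12)

$$\sum_i\big(Ku_i^2+v_i^2-(K+1)u_iv_i\big)\le0.$$

By the preceding paragraph and minimization over $u_i$, each summand is at least $-\frac{(K-1)^2}{4K}\Delta^2$. It is also at least $v_i^2-(K+1)\Delta|w_i(\lambda_1)|$. Therefore, for every set $I$ with $|I|\le\kappa$,

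$$\sum_{i\notin I}v_i^2\le\rho^2\Delta^2+(K+1)\Delta\sum_{i\notin I}|w_i(\lambda_1)|. \tag{11}$$

Let $\lambda_\star\in[0,1]$ be a zero of $\Phi$. First take $\lambda_1=\lambda_\star$, and let $I$ be the support of $w(\lambda_\star)$. For $i\notin I$, (11) gives $|\nabla_if(w(\lambda_2))|\le\lambda_1+\rho\Delta<\lambda_2$. These coordinates are inactive at $\lambda_2$, so $\Phi(\lambda_2)\le-(1-\rho)\Delta$.

Next take $\lambda_2=\lambda_\star$, and let $I$ index the $\kappa$ largest magnitudes in $w(\lambda_1)$. At least $\kappa+1$ coordinates satisfy $|\nabla_if(w(\lambda_\star))|=\lambda_\star$. Some $i\notin I$ therefore has $|v_i|\ge\Delta$. By (11), at least $\kappa+1$ entries of $w(\lambda_1)$ have magnitude at least $(1-\rho^2)\Delta/(n(K+1))$. Hence

$$\Phi(\lambda_1)\ge\frac{(1-\rho^2)\min_i\alpha_i}{n(K+1)}\,\Delta.$$

The two bounds give the margin. $\square$

**Proof of Theorem 2.** For $K<K_\kappa$, combine Lemma 4 with (10).

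For $\kappa=1$, choose $i$ maximizing $|\nabla_if(0)|$. After reflecting this coordinate if necessary, assume $\nabla_if(0)\le0$. Let $e_i$ be the corresponding unit vector. For $s\in[0,1]$, define

$$\lambda(s)=-\nabla_if(se_i),\qquad\phi(s)=\max_{j\ne i}|\nabla_jf(se_i)|-\lambda(s).$$

The function $\phi$ is $2K$-Lipschitz and costs one query to evaluate. We have $\phi(0)\le0$. Strong convexity gives $\lambda(1)\le0$, so $\phi(1)\ge0$.

Whenever $\phi(s)\le0$, the optimality conditions give $w(\lambda(s))=se_i$ and $\Phi(\lambda(s))=\phi(s)$. Bisection in $s$ finds a point with $-\epsilon\le\phi(s)\le0$ in $O(\log(1/\epsilon))$ queries. The corresponding $\lambda(s)$ is $\epsilon$-stable. $\square$
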